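# Saddle Trapping and Divergence by Limit Cycles in the Adam Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent and AdaGrad avoid strict saddle points from almost every starting point. For Adam, comparable results concern a differential equation limit or rely on gradient noise. We show that the algorithm itself can be trapped. For all hyperparameters, including the defaults, there is a nondegenerate indefinite quadratic function and an open set of starting points from which Adam stays forever within a constant multiple of the learning rate from the saddle. This holds in batch mode, with bias correction and zero initial moments. If $\varepsilon$ decays together with the learning rate, the iterates converge to the saddle. The same happens with $\varepsilon=0$ for an open set of momentum parameters. For $\beta_1\le\beta_2$ the construction also gives a least squares problem on which the iterates tend to infinity, and a smooth, strictly convex, coercive function on which the loss tends to infinity. The proof uses a 2-cycle as a clock that drives further coordinates.

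## 1 Introduction

A basic requirement on a training algorithm is that it should not get stuck at a strict saddle, that is, a critical point where the Hessian has a negative eigenvalue. Gradient descent avoids such points from almost every starting point, with small constant or vanishing learning rates [10, 13], and so does AdaGrad [1]. The proof for AdaGrad needs the preconditioner to converge, which can fail for the Adam optimizer of Kingma and Ba [9]. For Adam and RMSProp there are avoidance results for a continuous time model [3] and for stochastic versions [2, 15]. Suitable noise can also make a local maximum attractive [18]. To our knowledge it has remained open whether deterministic Adam escapes from saddles, even for quadratic functions.

Boundedness of the iterates is a second open problem, emphasized in [5]. It is proved for Adam on diagonal convex quadratics [5], for Adam with vanishing learning rates on strongly convex problems [6], and for RMSProp on strongly convex functions [7, 11]. The counterexamples in [14, 17] use incremental mode, and Toint's example in batch mode [16] is not convex. This leaves open smooth convex functions in batch mode, and even least squares.

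We answer both questions in the negative. Let $\alpha,\varepsilon>0$, $0\le\beta_1<1$ and $0<\beta_2<1$ be arbitrary.

- There is a nondegenerate indefinite quadratic on which an open set of runs stays within $C\alpha$ of the saddle. The constant $C$ depends only on $\beta_1,\beta_2$, while the negative curvature can be arbitrarily large (Theorem 1).
- If $\alpha$ and $\varepsilon$ decay slowly and proportionally, an open set of runs converges to the saddle. With $\varepsilon=0$ this holds for an open set of pairs $(\beta_1,\beta_2)$ that meets the RMSProp axis $\beta_1=0$ densely (Theorem 2).
- If $\beta_1\le\beta_2$, then $\|w_t\|$ can grow linearly on a convex quadratic, and $f(w_t)$ can grow linearly on a smooth convex coercive function (Theorem 3).

Our starting point is the work of Bock and Weiß [4], which extends an example of [3]. They find 2-cycles of Adam on $\frac12cw^2$ and observe that for $\varepsilon=0$ the multipliers depend neither on $\alpha$ nor on $c$. They then treat $\varepsilon$ and the bias correction as perturbations. We apply this scale invariance to each coordinate separately. A coordinate with a tiny gradient moves at full speed but hardly influences the others. Hence a symmetric Hessian can imitate a triangular matrix, and one cycle can drive the next.

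Loh et al. [11] prove attraction of RMSProp 2-cycles near the stability threshold and find invariant circles numerically. Fong and Yang [8] give cycles of periods 2 and 4. Both papers construct their cycles for convex quadratics.

Section 2 fixes the algorithm and lists the steps of the proof, Section 3 carries them out, and Section 4 treats convex functions. Section 5 describes the limits of the results.

*Notation:* We put $r=(1-\beta_1)/(1+\beta_1)$ and $s_t=(-1)^t$. The number $N$ is a large power of 2, and $P=2N$. The space of sequences with $g_{t+N}=-g_t$ is $\mathcal A_N$, and $c_0$ is the space of null sequences. Sequences carry the supremum norm.

## 2 Outline of the Proof

### 2.1 Definition of the Algorithm

We use the original version of Adam [9]. For a scalar sequence $(g_t)_{t\ge0}$ let $m_{-1}=v_{-1}=0$ and

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

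$$U^\varepsilon_t[g]=\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon},\qquad \hat m_t=\frac{m_t}{1-\beta_1^{t+1}},\quad \hat v_t=\frac{v_t}{1-\beta_2^{t+1}}.$$

Adam is the iteration $w_{t+1}=w_t-\alpha U_t^\varepsilon[g]$, applied componentwise with $g_t=\nabla f(w_t)$. Its scale invariance reads

$$U^{c\varepsilon}[cg]=U^\varepsilon[g]\qquad(c>0).\tag{1}$$

We work with more general systems, which we call *networks*:

$$x_{t+1,i}=x_{t,i}-U_t^{\varepsilon_i}[g_{\cdot,i}],\qquad g_t=Ax_t+F_t.\tag{2}$$

Each coordinate, or *unit*, has its own $\varepsilon_i\ge0$. The matrix $A$ need not be symmetric. The forcing $F$ converges to a $P$-periodic sequence $F^\infty$.

A *run* is a solution of (2) with all $g_{0,i}\ne0$, so that $v_t>0$ throughout. The *limit system* is obtained by dropping the bias correction and replacing $F$ by $F^\infty$. Its state is $(x,m,v)$. An *attracting cycle* is a $P$-periodic orbit of the limit system with $v>0$ and all multipliers in the open unit disc.

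For a $P$-periodic scalar sequence $g\neq0$ let $m,v$ be the periodic solutions of the moment recursions. Put

$$u[g]=\frac m{\sqrt v+\varepsilon},\qquad D(g)=\frac{d}{d\kappa}\Big|_{\kappa=0}\ \sum_{t=0}^{P-1}u_t[g+\kappa].$$

Unless a unit with $\varepsilon_i>0$ is meant, we take $\varepsilon=0$ here. Then

$$D(g)=\sum_{t=0}^{P-1}(v_t-m_t\mu_t)\,v_t^{-3/2},\tag{3}$$

where $\mu$ is the periodic solution of $\mu_t=\beta_2\mu_{t-1}+(1-\beta_2)g_t$.

For $g\in\mathcal A_N$ let $X[g]$ be the unique solution of $x_{t+1}=x_t-u_t[g]$ in $\mathcal A_N$. For $g=s$ we use the solution $X[s]=rs/2$.

We also need the linearization of $u$ at $g=s$. With $\lambda=1/(1+\varepsilon)$ and $n_t=s_t\delta v_t/2$ we have

$$\delta u_t=\lambda\,\delta m_t-\lambda^2r\,n_t,\qquad n_t=-\beta_2n_{t-1}+(1-\beta_2)\delta g_t.$$

This is a time invariant filter with transfer function

$$K(\zeta)=\lambda r\zeta\Big(\frac{1+\beta_1}{\zeta-\beta_1}-\frac{\lambda(1-\beta_2)}{\zeta+\beta_2}\Big).\tag{4}$$

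Since $K(1)>0$, we have $D>0$ near every nonzero multiple of $s$, for every $\varepsilon\ge0$.

Closing the loop by $\delta g=k\,\delta x$ gives the characteristic polynomial

$$\chi(\zeta)=(\zeta-1)(\zeta-\beta_1)(\zeta+\beta_2)+\zeta(a\zeta+b),\tag{5}$$

$$a=k\lambda r\big(1+\beta_1-\lambda(1-\beta_2)\big),\qquad b=k\lambda r\big((1+\beta_1)\beta_2+\lambda(1-\beta_2)\beta_1\big).$$

*Remark.* The 2-cycles of [4] cannot trap Adam at a saddle by themselves. Let $H$ be symmetric with a negative eigenvalue, and let the gradient components along a cycle be $d_is$ with $d_i\neq0$. Denote the corresponding filters (4) by $K_i$. They are positive and bounded on $[1,\infty)$. The symmetric matrix $H+(\zeta-1)\operatorname{diag}(|d_i|/K_i(\zeta))$ is therefore singular for some $\zeta>1$, and the cycle is unstable. This is why we construct long periods.

### 2.2 Steps of the Proof

1. We collect perturbation lemmas and define the space $\mathcal S$ of signals that triangular networks can generate.
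2. An attracting 2-cycle is reached from zero initial moments.
3. Every null sequence lies in $\mathcal S$. This lets us steer later units through the initial phase.
4. The 2-cycle drives an oscillator of period $P$, which gives $\mathcal A_N\subset\mathcal S$.
5. A forcing in $\mathcal A_N$ stabilizes an indefinite $2\times2$ block.
6. By (1), the resulting network is imitated by Adam on a quadratic function.
7. A decaying learning rate is a small disturbance of the rescaled iteration.

## 3 Existence of Limit Cycles around a Saddle Point

**Step 1:** The first lemma is a form of the disturbance argument in [4].

**Lemma 1.** *Suppose a run converges to an attracting cycle.*

*(a) It changes uniformly little under uniformly small disturbances of $x_0$ and of each step.*

*(b) After a small change of $x_0,A,F,\varepsilon_i,\beta_1,\beta_2$, the new run is uniformly close to the old one and converges to a nearby attracting cycle. The convergence is exponential if that of $F$ is.*

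*Proof.* The steps are smooth where $v>0$, which handles any finite time interval. In a suitable norm, the $P$-step map of the limit system contracts a ball around the cycle point. So do all $C^1$-close maps. After a late time, the distance to the fixed point therefore satisfies $d_{n+1}\le qd_n+\delta_n$ with $q<1$. Here $\delta_n$ collects the bias correction, $F-F^\infty$ and any disturbances. Both claims follow. ∎

The second lemma is a standard averaging statement.

**Lemma 2.** *Let a system depend smoothly on $\eta$, and let the $P$-step map of its limit system have the form*

$$\kappa'=\kappa+\eta G(\kappa,\omega,\eta),\qquad \omega'=\Omega(\kappa,\omega,\eta),\qquad\Omega(\kappa,0,0)=0.$$

*Suppose $G_0=G(\cdot,0,0)$ vanishes at $\kappa_0$, the eigenvalues of $G_0'(\kappa_0)$ have negative real parts, and $\partial_\omega\Omega(\kappa_0,0,0)$ has spectral radius below 1.*

*(a) For small $\eta>0$ there is an attracting fixed point. It depends smoothly on $\eta$ and on further parameters up to $\eta=0$, where it equals $(\kappa_0,0)$.*

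*(b) Let $\kappa$ be scalar and let the forcing converge exponentially. Suppose that for $\eta=0$ a run converges to $(\kappa_1,0)$, with $\kappa_1$ close enough to $\kappa_0$. Then for small $\eta>0$ the run with the same starting point converges exponentially to the fixed point. If $\kappa_1=\kappa_0$, it tends uniformly to the original run as $\eta\to0$.*

*Proof.* (a) Apply the implicit function theorem to $G=0$, $\Omega=\omega$. At the fixed point both off-diagonal blocks of the Jacobian are $O(\eta)$. So the multipliers are close to the eigenvalues of $\partial_\omega\Omega$, or have the form $1+\eta\nu+o(\eta)$ with $\nu$ an eigenvalue of $G_0'(\kappa_0)$.

(b) Near $(\kappa_0,0)$, with a suitable norm and constants $q<1$, $c>0$, we have

$$|\omega_{n+1}|\le q|\omega_n|+C(\eta+q^n),$$

$$|\kappa_{n+1}-\kappa_0|\le(1-c\eta)|\kappa_n-\kappa_0|+C\eta(|\omega_n|+\eta)+Cq^n.$$

Start these estimates at a late period and use continuity in $\eta$ before it. They show that $|\omega_n|$ stays arbitrarily small and that $|\kappa_n-\kappa_0|$ exceeds $|\kappa_1-\kappa_0|$ by arbitrarily little. Eventually both quantities are $O(\eta)$. In that region the map is a contraction in the norm $|\kappa|+\sqrt\eta\,|\omega|$. ∎

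Call a matrix *admissible* if it is block lower triangular and each diagonal block is nonsingular and becomes symmetric after multiplying its rows by positive numbers. Its eigenvalues are then real and nonzero.

A *generator* is an unforced network with admissible matrix, together with a run converging to an attracting cycle. We also require $D>0$ along the cycle for each unit with $\varepsilon_i>0$. This side condition is understood in Lemma 3 and Corollary 1 as well. It will hold by (4), because the limiting gradient of every such unit will be close to a multiple of $s$.

Let $\mathcal S$ be the closure of the set of all *readouts* $(\ell^\top x_t)_{t\ge0}$ of generators. It is a vector space, since generators can be run side by side.

**Lemma 3.** *Consider a network with admissible matrix $B$ and all components of $F$ in $\mathcal S$. If a run converges to an attracting cycle, then its components lie in $\mathcal S$, and $B$ is the lower right block of some generator.*

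*Proof.* Approximate $F$ by a vector $Jx_t$ of readouts of a generator with matrix $A$, and apply Lemma 1(b). The combined network has the admissible matrix $\begin{pmatrix}A&0\\J&B\end{pmatrix}$, and its multipliers are those of the two parts. Its last components approximate the given run arbitrarily well. ∎

Our basic building block is the *weak unit*. Let $g=s$ or $g\in\mathcal A_N\setminus\{0\}$, with $D(g)\ne0$. Take one unit with $\varepsilon=0$ and gradient $F_t\pm\eta x_t$, where $F^\infty=g$ and the sign is that of $D(g)$.

In the limit system with $\eta=0$, the offset $\kappa=\lim(x_t-X_t[g])$ is a smooth conserved function of the state. The deviation $\omega$ of the moments from their periodic values contracts.

To first order, the term $\pm\eta x_t$ acting for one period changes $\kappa$ by the total response to the input $\pm\eta(X[g]+\kappa)$ during that period. This equals the response to the periodic input, summed over one period. The response to $X[g]$ is antiperiodic and sums to zero. Hence

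$$G_0(\kappa)=-|D(g)|\,\kappa.$$

By Lemma 2 the weak unit has an attracting cycle that tends to $X[g]$ as $\eta\to0$.

**Step 2:** Take one unit with $A=1$ and $\varepsilon_1=r/2-\eta$. In the variable $z=x/\eta$, with moments formed from $z$, it reads

$$z_{t+1}=z_t-\frac{\hat m_t}{r/2+\eta(\sqrt{\hat v_t}-1)}.$$

The limit system has the exact 2-cycle $z=s$.

At $\eta=0$ the limit equations for $(z,m)$ are linear, with step size $2/r$ and eigenvalues $-1$ and $-\beta_1$. Let $\kappa$ be the amplitude of the mode $s$, and let $\omega$ consist of the other mode and $v-\kappa^2$. The derivative of the eigenvalue $-1$ with respect to the step size is $-1$. Thus $G_0(\kappa)=4Pr^{-2}\kappa(1-\kappa)$ for $\kappa>0$, and Lemma 2 applies at $\kappa_0=1$.

Consider now the run with $\eta=0$ and $z_0>0$. The bias correction is a summable perturbation, so $z_t-\kappa_1s_t\to0$ for some $\kappa_1$. We show $\kappa_1>0$ by an alignment argument like that in [8].

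We have $m_0/z_0=1-\beta_1\ge r$. If $m_t/z_t\ge r$, then

$$\frac{z_{t+1}}{z_t}\le1-\frac{2m_t}{rz_t}\le-\frac{m_t}{rz_t}\le-1.$$

This gives $m_t/z_{t+1}\ge-r$ and hence $m_{t+1}/z_{t+1}\ge1-\beta_1-\beta_1r=r$. So $s_tz_t$ is nondecreasing and $\kappa_1>0$.

By linearity we can choose $z_0$ with $\kappa_1=1$. Lemma 2(b) then gives a generator with a readout $\bar s$ such that $\bar s-s$ decays exponentially.

**Step 3:** We next generate arbitrary transients.

**Lemma 4.** *The space $\mathcal S$ contains $c_0$ and $s$.*

*Proof.* Let $E$ be the space of exponentially decaying elements of $\mathcal S$. For $F\in\bar s+E$ with $F_0\ne0$, let $Y[F]$ be the solution of $y_{t+1}=y_t-U_t^0[F]$ with $y_t-rs_t/2\to0$. This is the run of a weak unit with $\eta=0$ and $\kappa_1=0$. By Lemmas 2(b) and 3 it lies in $\mathcal S$. Hence, for two such forcings, the sequence

$$Y_t[F]-Y_t[F']=\sum_{j\ge t}\big(U_j^0[F]-U_j^0[F']\big)\tag{6}$$

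belongs to $E$.

Take also two runs of the same weak unit, with $\kappa_1=0$ and with a small $\kappa_1\ne0$. Their difference lies in $E$ and tends pointwise to the constant $\kappa_1$ as $\eta\to0$. So for every $T$ the restriction of $E$ to $\{0,\dots,T\}$, which is a finite dimensional space, contains the constants.

We claim that this restriction is all of $\mathbb R^{T+1}$. For $T=0$ this has just been shown. Assume it for $T$, and choose $F^\pm\in\bar s+E$ with values $(1,\dots,1,\pm1)$ on $\{0,\dots,T\}$. Their updates agree before time $T$ and differ at time $T$. So (6) is constant up to $T$ and has a different value at $T+1$. Subtracting a constant gives the last unit vector, which proves the claim for $T+1$.

Now choose $F\in\bar s+E$ with $F_0=\dots=F_T=0$ and $F_{T+1}=1$. Choose $h^\pm\in E$ with values $(1,\dots,1,\pm1)$ on $\{0,\dots,T\}$, and apply (6) to $F+\tau h^\pm$ with $\tau>0$.

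- The terms with $j<T$ vanish.
- The term $j=T$ is nonzero, and it is independent of $\tau$ by (1).
- For $j>T$ the second moments are bounded below uniformly in small $\tau$. The moments of the two inputs differ by $O(\tau q^j)$ with $q<1$, so these terms sum to $O(\tau)$.

Letting $\tau\to0$ shows that the indicator of $\{0,\dots,T\}$ lies in $\mathcal S$. These indicators span a dense subspace of $c_0$. Finally $s\in\bar s+c_0$. ∎

**Corollary 1.** *Suppose a network with admissible matrix $B$ and $P$-periodic forcing in $\mathcal S$ has an attracting cycle $x$. Then the components of $x$ lie in $\mathcal S$, and $B$ is the lower right block of some generator.*

*Proof.* Let $\tilde g$ be the gradient sequence $Bx+F$, with its entries at time 0 replaced by 1. Its updates approach the periodic ones exponentially. So there is a solution of $\tilde x_{t+1}=\tilde x_t-U_t[\tilde g]$ with $\tilde x-x\to0$. It is a run for the forcing $\tilde g-B\tilde x$, which differs from $F$ by null sequences. Apply Lemmas 3 and 4. ∎

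From now on it suffices to find attracting cycles of limit systems.

**Step 4:** Fix $\theta_\infty\in(\pi/2,\pi)$ with $-\cos\theta_\infty>c_*$, where $c_*=(\beta_2-\beta_1)/(1-\beta_1\beta_2)<1$. Let $\theta$ be an odd multiple of $\pi/N$ that tends to $\theta_\infty$ as $N\to\infty$, and put $\zeta_0=e^{i\theta}$.

Let $V\subset\mathcal A_N$ be the plane of sinusoids $z^Z_t=2\operatorname{Re}(Z\zeta_0^t)$, $Z\in\mathbb C$. Their periodic moments are

$$m_t=2\operatorname{Re}(MZ\zeta_0^t),\qquad v_t=2|Z|^2+2\operatorname{Re}(LZ^2\zeta_0^{2t}),\tag{7}$$

where $M=(1-\beta_1)/(1-\beta_1\zeta_0^{-1})$ and $L=(1-\beta_2)/(1-\beta_2\zeta_0^{-2})$.

We have $0<|L|<1$, and the numbers $\zeta_0^{2t}$, $0\le t<N$, are distinct. So $v_0,\dots,v_{N-1}$ are pairwise non-proportional positive definite quadratic forms in $Z$.

**Lemma 5.** *Let $q_1,\dots,q_n$ be pairwise non-proportional positive definite quadratic forms in at least two variables. Let $Q_1,\dots,Q_n$ be real rational functions, not all zero. Then $\sum Q_j/\sqrt{q_j}$ does not vanish on any open set.*

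*Proof.* The $q_j$ are distinct primes of the real polynomial ring, so no nonempty product of them is a square. By Kummer theory their square roots are linearly independent over the rational functions. ∎

The lemma has two consequences. First, $v_t\ne m_t\mu_t$ as forms, because $v_t$ is irreducible. By (3), $D(z^Z)\ne0$ on a dense open set of $Z$. Second, no nonzero linear functional on $\mathcal A_N$ vanishes on all the sequences $u[z^Z]$ with $Z$ in that set. Therefore

$$\text{the sequences }X[z^Z]\text{ with }D(z^Z)\ne0\text{ span }\mathcal A_N.\tag{8}$$

**Lemma 6.** *For large $N$ we have $V\subset\mathcal S$, and hence $\mathcal A_N\subset\mathcal S$.*

*Proof.* The second claim follows from the first by (8) and Corollary 1, applied to weak units.

For the first, take two units $x,y$ with $\varepsilon_1=1/\lambda-1$, $\varepsilon_2=0$ and gradients

$$s+\delta(kz+\eta y)\quad\text{and}\quad z+\xi y,\qquad\text{where } z=\frac{x-\lambda rs/2}{\delta}.\tag{9}$$

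Here $k>0$ and $0<\lambda<1$. The numbers $\xi\ne0$, $\eta>0$, $\delta>0$ will be chosen small in this order. The forcing consists of multiples of $s$, and the matrix $\begin{pmatrix}k&\delta\eta\\1/\delta&\xi\end{pmatrix}$ is admissible.

Divide the deviations of the first unit's moments from $(rs,1)$ by $\delta$. The limit system then extends smoothly to $\delta=0$, where the first unit is the linear filter (4). It suffices to find an attracting cycle at $\delta=0$.

*Tuning.* Put $c=-\cos\theta$. We have $\chi(\zeta)=(\zeta^2+2c\zeta+1)(\zeta+\beta_1\beta_2)$ precisely for

$$a=1+\beta_1-\beta_2+\beta_1\beta_2+2c,\qquad b=1-\beta_1+\beta_2+\beta_1\beta_2(1+2c).$$

These values satisfy

$$a-b=2(1-\beta_1\beta_2)(c-c_*)>0,\qquad b-\beta_2a=(1-\beta_1)(1-2c\beta_2+\beta_2^2)>0.$$

In (5) the ratio $b/a$ is a Möbius function of $\lambda$ that increases from $\beta_2$ to 1. So $(k,\lambda)\mapsto(a,b)$ is a diffeomorphism onto $\{\beta_2a<b<a\}$. For any $\gamma\in\mathbb C$ we can therefore choose $k,\lambda$ smoothly in $\eta$ such that $\zeta_0e^{\eta\gamma}$ is a root of $\chi$.

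*Averaging.* The transfer function from $\eta y$ to $z$ is $-\zeta(a\zeta+b)/(k\chi(\zeta))$. For $\eta=0$ its residue at $\zeta_0$ is

$$\varrho=\frac{(\zeta_0-1)(\zeta_0-\beta_1)(\zeta_0+\beta_2)}{2ik\sin\theta\,(\zeta_0+\beta_1\beta_2)}.$$

Write $z_t$ as $2\operatorname{Re}(Z_t\zeta_0^t)$ plus the third mode. Then

$$Z_{t+1}=e^{\eta\gamma}Z_t+\eta\,(\varrho+O(\eta))\,\zeta_0^{-t-1}y_t.$$

For $\eta=0$ the amplitude $Z$ is constant. If $D(z^Z)\neq0$ and $\xi$ has the same sign, then $y$ is a weak unit forced by $z^Z$. So the period map has the form in Lemma 2, with $\kappa=Z$. The variable $\omega$ consists of the third mode and the deviation of the second unit from its attracting cycle.

As $\xi\to0$ that cycle tends to $X[z^Z]$, locally in $C^1$ with respect to $Z$. Put $\varphi=\arg Z$ and $\hat u=\frac1P\sum_{t<P}u_t[z^Z]\zeta_0^{-t}$. The corresponding Fourier coefficient of $X[z^Z]$ is $-\hat u/(\zeta_0-1)$. Hence $G_0/P$ tends in $C^1$ to

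$$\gamma Z+e^{i\varphi}h(\varphi),\qquad h(\varphi)=\frac{i(1-\beta_1)}{2k\sin\theta}\cdot\frac{\zeta_0+\beta_2}{\zeta_0+\beta_1\beta_2}\cdot\frac{\hat ue^{-i\varphi}}{M}.\tag{10}$$

It remains to find a hyperbolic sink of this vector field.

*The real part of $h$ is positive.* By (7), $\hat ue^{-i\varphi}$ is the mean of

$$\sqrt2\,e^{-i\psi}\operatorname{Re}(Me^{i\psi})\big(1+\operatorname{Re}(Le^{2i\psi})\big)^{-1/2}$$

over the points $\psi=\varphi+j\pi/N$, $0\le j<P$. This is a Riemann sum. As $N\to\infty$, the last factor of $h$ therefore converges in $C^1$ to the constant

$$\frac1{\sqrt2}\Big(I_0-I_1\frac{L\bar M}{|L|M}\Big),$$

evaluated at $\theta_\infty$. Here $I_0$ and $-I_1$ are the means of $(1+|L|\cos\psi)^{-1/2}$ and $\cos\psi\,(1+|L|\cos\psi)^{-1/2}$, so $0<I_1<I_0$.

With $\nu=\pi-\theta_\infty\in(0,\pi/2)$ we have

$$\arg L=-\arg(1-\beta_2e^{2i\nu})\in(0,\tfrac\pi2-\nu),\qquad\arg\frac{\bar M}M=2\arg(1+\beta_1e^{i\nu})\in[0,\nu).$$

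So the constant has its argument in $(-\pi/2,0)$. The same holds for the middle factor of $h$, because $\arg(\zeta_0+\beta)$ decreases from $\theta$ to $\theta/2$ as $\beta$ goes from 0 to 1. The first factor has argument $\pi/2$. Thus $h$ converges in $C^1$ to a constant with positive real part. Fix $N$ so large that $\operatorname{Re}h>|h'|$ everywhere.

*The phase locks.* If $\arg h$ were constant, we would have

$$\sum_{t<N}m_t\operatorname{Im}(e^{i\psi_0}Z\zeta_0^t)/\sqrt{v_t}=0$$

for some $\psi_0$ and all $Z\neq0$, contrary to Lemma 5. Since $\arg h$ is periodic, there is $\varphi_0$ with $(\arg h)'(\varphi_0)<0$ and $D(z^{Z_0})\ne0$, where $Z_0=e^{i\varphi_0}$.

Choose $\gamma=-h(\varphi_0)$. Then $Z_0$ is a zero of (10). In the coordinates $(\log|Z|,\varphi)$ the Jacobian there is

$$\begin{pmatrix}-\operatorname{Re}h&\operatorname{Re}h'\\-\operatorname{Im}h&\operatorname{Im}h'\end{pmatrix}.$$

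Its trace is negative and its determinant is $-|h|^2(\arg h)'>0$. So $Z_0$ is a hyperbolic sink. For a small fixed $\xi$ it persists as a sink $Z_1\ne0$ of $G_0$.

Lemma 2(a) gives an attracting cycle for small $\eta$, and it persists for small $\delta$. By Corollary 1 its $z$-component lies in $\mathcal S$. Letting $\delta\to0$ and then $\eta\to0$ gives $z^{Z_1}\in\mathcal S$. The forcing has period 2, so the cycle shifted by two steps is attracting as well. Since $\zeta_0^2$ is not real, $z^{Z_1}$ and its shift span $V$. ∎

**Step 5:** We now stabilize a saddle by periodically varying step sizes, in the spirit of vibrational control [12]. A spike in the gradient switches a unit off. As $v$ decays, the unit switches on again and can overshoot.

**Lemma 7.** *For large $N$, the network with $B=\begin{pmatrix}1&\sqrt2\\\sqrt2&1\end{pmatrix}$ and $\varepsilon_1=\varepsilon_2=0$ has an attracting cycle for some forcing with components in $\mathcal A_N$.*

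*Proof.* Put $\rho=\sqrt{\beta_2}$. For $p\in\mathbb C$ consider the scalar recursion

$$y_{t+1}=y_t-p\rho^{-t}(1-\beta_1)\sum_{j\ge0}\beta_1^jy_{t-j}\quad(t\le-1),\qquad \lim_{t\to-\infty}y_t=1.\tag{11}$$

The step sizes are summable, so successive approximation gives a unique bounded solution. The function $R(p)=y_0$ is entire, with $R'(0)=-\rho/(1-\rho)$ and $|R(p)|\le\prod_{j\ge1}(1+|p|\rho^j)$. It is therefore nonconstant and of order zero. By the Phragmén–Lindelöf theorem, an entire function of order below $1/2$ that is bounded on a ray is constant. So $R$ is unbounded on $[0,\infty)$.

A time shift gives $y_{-1}=R(\rho p)$ and $y_{-2}=R(\rho^2p)$. Eliminating the sum from the last two steps of (11) yields

$$R(p)+\frac{\beta_1}\rho R(\rho^2p)=\Big(1+\frac{\beta_1}\rho-(1-\beta_1)\rho p\Big)R(\rho p).$$

The factor on the right is below $-1$ for large $p$. Hence a one-sided bound for $R$ on $[0,\infty)$ would imply a two-sided bound. So $R$ takes every real value there. Choose $p_1,p_2>0$ with $R(p_1)=2$ and $R(p_2)=0$.

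Let $T_1=N/4$ and $T_2=3N/4$. Prescribe the gradient of unit $i$ as $(-1)^nd_i$ at the times $T_i+nN$, and as zero otherwise. Then $x=X[g]$ is a periodic orbit for the forcing $F=g-Bx$, whose components lie in $\mathcal A_N$.

At $j$ steps after a spike of sign $\pm$, where $0\le j<N$, we have

$$m=\pm\frac{(1-\beta_1)\beta_1^j}{1+\beta_1^N}\,d_i,\qquad v=\frac{(1-\beta_2)\beta_2^j}{1-\beta_2^N}\,d_i^2.$$

Choose $d_i>0$ such that $v^{-1/2}=p_i\rho^{N-j}$.

In the linearization use the variable $e=\pm d_i\,\delta v/(2v)$. It is constant between spikes, and at a spike it becomes $-\beta_2^Ne+(1-\beta_2^N)\delta g$. For unit $i$ we obtain

$$\delta x_{t+1}=\delta x_t-p_i\rho^{N-j}\Big(\delta m_t-\frac{(1-\beta_1)\beta_1^j}{1+\beta_1^N}\,e_t\Big).$$

The two units are coupled by $\delta g=B\,\delta x$. This linear system in $(\delta x,\delta m,e)$ has period $N$. We examine its map from time 0 to time $N$ as $N\to\infty$.

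The variables $\delta m$ and $e$ are bounded by their initial values and the past values of $\delta g$. The step sizes have bounded sum. By Gronwall's inequality the solution operators on $[0,N]$ are bounded uniformly in $N$. Moreover:

- The effect of $e$ on $\delta x$ is $O(\sum_j\rho^{N-j}\beta_1^j)$, which tends to zero.
- The effect of the initial values of $\delta m$ and $e$ on the final state tends to zero.
- Outside $[T_i-N/8,T_i)$, the step sizes of unit $i$ have a sum that tends to zero.

So in the limit the units move one after the other. While unit $i$ moves, $\delta g_i$ follows (11) and is multiplied by $R(p_i)$. First $\delta x_1$ becomes $2\delta x_1+\sqrt2\,\delta x_2$, and then $\delta x_2$ becomes $-\sqrt2$ times the new $\delta x_1$. The composition is

$$\begin{pmatrix}2&\sqrt2\\-2\sqrt2&-2\end{pmatrix},$$

which is nilpotent. The columns belonging to $\delta m$ and $e$ tend to zero, so all multipliers tend to zero. ∎

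By Lemmas 6 and 7 and Corollary 1 there is a generator whose last diagonal block is $B$. It depends only on $\beta_1,\beta_2$.

**Step 6:** Let $A$ be the matrix of this generator. We first make it symmetrizable.

Choose positive diagonal matrices $W^{(j)}$ that symmetrize its diagonal blocks, and put $W=\operatorname{diag}(\tau^jW^{(j)})$. Let $S$ be the symmetric matrix that agrees with $WA$ on and below the block diagonal. Above the diagonal, block $(i,j)$ of $W^{-1}S$ is $O(\tau^{j-i})$. Hence $W^{-1}S\to A$ as $\tau\to0$.

By Lemma 1 we may fix a small $\tau>0$ and assume $A=W^{-1}S$. Since $A$ is similar to $W^{-1/2}SW^{-1/2}$, the eigenvalues of $S$ have the same signs as those of $A$. In particular $S$ is nonsingular.

Next we pass to a common prescribed $\varepsilon>0$. Let $W_i$ be the diagonal entries of $W$. For a large $\Gamma$, replace unit $i$ by $n_i=\lfloor\Gamma W_i\varepsilon_i/\varepsilon\rfloor+1$ copies $x_{ij}$ with mean $\bar x_i$. Put

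$$q(x)=\frac\Gamma2\,\bar x^\top S\bar x+\frac\eta2\sum_{i,j}(x_{ij}-\bar x_i)^2,\qquad\varepsilon_i'=\frac{\varepsilon n_i}{\Gamma W_i}.\tag{12}$$

When all copies of each unit agree, $\partial q/\partial x_{ij}=(\varepsilon/\varepsilon_i')(A\bar x)_i$. By (1), Adam on $q$ with learning rate 1 then coincides with the network with parameters $\varepsilon_i'$. Since $\varepsilon_i'\to\varepsilon_i$ as $\Gamma\to\infty$, Lemma 1 gives a run converging to a cycle that is attracting within this invariant subspace.

Perturbations with zero sum over the copies decouple in the linearization. They occur only for units with $\varepsilon_i>0$, and they obey the linearized equations of one unit with self-coupling $\eta$. Two of its multipliers are close to $\beta_1^P$ and $\beta_2^P$. The third is $1-\eta D+O(\eta^2)$, with $D>0$ by the side condition on generators. So for small $\eta>0$ the cycle is attracting in the whole state space. By Lemma 1 it attracts the runs from an open set of starting points, and these runs stay within distance 1 of the generator's run in each coordinate.

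The Hessian of $q$ is nonsingular and contains a fixed positive multiple of $\Gamma B$ as a principal submatrix. Finally, Adam with learning rate $\alpha$ on $f=q/\alpha$ has the iterates $w_t=\alpha x_t$. We have proved the following.

**Theorem 1.** *Let $0\le\beta_1<1$ and $0<\beta_2<1$. There is $C=C(\beta_1,\beta_2)$ with the following property. For all $\alpha,\varepsilon,\Lambda>0$ there are a nonsingular indefinite symmetric matrix $H$ with $\lambda_{\min}(H)\le-\Lambda$ and a nonempty open set of starting points such that Adam on $f(w)=\frac12w^\top Hw$, started in this set, converges to a periodic orbit and satisfies*

$$\|w_t\|_\infty\le C\alpha\qquad\text{for all }t\ge0.$$

**Step 7:** Scale invariance turns trapping into convergence to the saddle.

**Theorem 2.** *(a) In the setting of Theorem 1 there are $\delta>0$ and a nonempty open set of starting points with the following property. Let $\alpha_0=\alpha$, $1-\delta\le\alpha_{t+1}/\alpha_t\le1$ and $\varepsilon_t=\varepsilon\alpha_t/\alpha$. Let $f$ be any $C^1$ function with $\|\nabla f(w)-Hw\|\le\delta\|w\|$ for $\|w\|_\infty\le C\alpha$. Then Adam with parameters $\alpha_t,\varepsilon_t$, started in this set, satisfies $\|w_t\|_\infty\le C\alpha_t$ for all $t$.*

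*(b) Theorem 1 and part (a) also hold with $\varepsilon=0$ for all $(\beta_1,\beta_2)$ in a relatively open subset of $[0,1)\times(0,1)$. This subset contains $(0,\beta_2)$ for a dense open set of $\beta_2$.*

For example, $\alpha_t=\alpha(1+t/t_0)^{-p}$ with $p>0$ and large $t_0$ gives $w_t\to0$.

*Proof.* (a) Use the variables $w_t/\alpha_t$, $(\alpha/\alpha_t)m_t$ and $(\alpha/\alpha_t)^2v_t$. In these variables each step differs by $O(\delta)$ from the step of Adam on $q$ with learning rate 1. Apply Lemma 1(a).

(b) Let $\beta_1=0$. We repeat the construction using only units with $\varepsilon_i=0$. Positive $\varepsilon_i$ occurred in Step 2 and in (9).

In Step 2 take $A=1$ and $x_0=1/2$. The run is exactly $x=s/2$. By (1) and (5), with $\lambda=1$ and $k=2$, its characteristic polynomial is $\zeta(\zeta^2+(3\beta_2-1)\zeta+\beta_2)$. All roots lie in the unit disc, since $|3\beta_2-1|<1+\beta_2$. So Lemma 4 and Corollary 1 hold for every $\beta_2$.

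Given $\bar\beta\in(0,1)$, choose $\theta_\infty$ with $-\cos\theta_\infty=\bar\beta$, and put $\beta^0=-\cos\theta$. The limit of $h$ in Lemma 6 and the limit in Lemma 7 are unchanged if $\beta_2=\beta^0$ tends to $\bar\beta$ as $N\to\infty$. Fix a large $N$.

At $\beta_2=\beta^0$, take weak units as in (8) and feed their readouts into the block $B$. This gives an admissible network with forcing in $V$ and an attracting cycle. The cycle persists under small changes of $\beta_2$ and of the periodic forcing.

In (9) take $\lambda=1$. Then $a=b=k\beta_2$ and

$$\chi(\zeta)=\zeta\big(\zeta^2+(a+\beta_2-1)\zeta+a-\beta_2\big).$$

This has the root $\zeta_0$ at $\beta_2=\beta^0$, $a=1+\beta^0$. Any nearby root can be prescribed by tuning $(k,\beta_2)$ instead of $(k,\lambda)$. The proof of Lemma 6 now gives attracting cycles with $\beta_2=\beta^0+O(\eta)$. For small $\eta$ and $\delta$, the $z$-component and its shift approximate a fixed basis of $V$ as closely as we wish.

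For such a $\beta_2$, two applications of Corollary 1 give a generator with last block $B$. Step 6 applies without copies. The value $\beta_2$ is arbitrarily close to $\bar\beta$, and openness in $(\beta_1,\beta_2)$ follows from Lemma 1(b). ∎

## 4 Divergence for Convex Objective Functions

Reddi, Kale and Kumar [14] make Adam drift by presenting it with an asymmetric periodic sequence of gradients. We let Adam produce such a sequence itself. To keep the objective convex we need the sign of $D$.

**Lemma 8.** *If $\beta_1\le\beta_2$, then $D(g)>0$ for every nonconstant periodic $g$.*

*Proof.* Let $\tilde v$ be the periodic moving average of $g^2$ with parameter $\beta_1$. Jensen's inequality gives $m_t^2\le\tilde v_t$ and $\mu_t^2<v_t$. Hence $v_t-m_t\mu_t>(v_t-\tilde v_t)/2$. Substituting $g_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ into $\tilde v$ gives

$$v_t-\tilde v_t=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{j\ge1}\beta_1^{j-1}(v_{t-j}-v_t).$$

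By the rearrangement inequality, $\sum_{t<P}(v_{t-j}-v_t)v_t^{-3/2}\ge0$ for each $j$. Now use (3). ∎

Let $\beta_1\le\beta_2$. Then every weak unit has positive self-coupling, and the matrix of (9) has positive trace and determinant. So Steps 1 to 4 remain valid if we allow only admissible matrices with positive eigenvalues. In particular, readouts of such generators approximate every sequence $g=ds+z^Z$ with $d\in\mathbb R$.

The periodic second moment of this sequence is

$$v_t=d^2+4d\,s_t\operatorname{Re}\frac{(1-\beta_2)Z\zeta_0^t}{1+\beta_2\zeta_0^{-1}}+2|Z|^2+2\operatorname{Re}(LZ^2\zeta_0^{2t}).$$

Since $N$ is even, the mixed term changes sign when $t$ increases by $N$. So $v_0,\dots,v_{P-1}$ are pairwise non-proportional positive definite forms in $(d,Z)$. By Lemma 5 we can choose $g$ with

$$g_0\ne0,\qquad\Delta=\sum_{t<P}u_t[g]\ne0.$$

Take a generator with a readout $\ell^\top x$ close to $g$. As in Step 6 we may assume $A=W^{-1}S$, where now $S$ is positive definite. Add one unit $y$ with $\varepsilon_y=0$ and a small weight $\tau>0$. Replace the quadratic form by

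$$\tfrac12\tilde x^\top S\tilde x,\qquad\tilde x=x+\tau yS^{-1}\ell.$$

This form is positive semidefinite with a one-dimensional kernel. After division by the weights, its gradients with respect to $x$ and $y$ are $A\tilde x$ and $\ell^\top\tilde x$. Hence

$$\tilde x_{t+1}=\tilde x_t-U_t[A\tilde x]-\tau S^{-1}\ell\;U_t^0[\ell^\top\tilde x],\qquad y_{t+1}=y_t-U_t^0[\ell^\top\tilde x].$$

The variables $\tilde x$ and the moments form a closed system. At $\tau=0$ it consists of the generator and two contracting moment recursions, so its run converges to an attracting cycle. By the proof of Lemma 1 this persists for small $\tau$.

The construction (12) realizes this system for any given $\alpha,\varepsilon>0$. It preserves convexity and the dimension of the kernel, and it uses a single copy of $y$. For an open set of starting points, $y$ changes in every late period by an amount close to $-\Delta$.

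Finally let $w_y$ be the coordinate corresponding to $y$, and add $\delta\sqrt{1+w_y^2}$ to the objective. The kernel vector has $w_y\ne0$, so the new function is coercive and its Hessian is positive definite and bounded. The gradient changes by at most $\delta$ everywhere. By Lemma 1(a), applied to the closed system, the drift persists for small $\delta>0$. This proves our last result.

**Theorem 3.** *Let $\alpha,\varepsilon>0$ and $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$.*

*(a) There are a positive semidefinite matrix $H$ and a nonempty open set of starting points from which Adam on $f(w)=\frac12\|H^{1/2}w\|^2$ satisfies $\liminf\|w_t\|/t>0$.*

*(b) There are a real analytic, strictly convex, coercive function $f$ with Lipschitz gradient and a nonempty open set of starting points from which Adam satisfies $\liminf f(w_t)/t>0$.*

## 5 Conclusion and Discussion

On an indefinite quadratic, gradient descent with any constant learning rate leaves every bounded set from almost every starting point. Theorem 1 shows that no choice of hyperparameters gives Adam this property on all quadratics. Theorem 3 shows that the boundedness result of [5] does not extend from diagonal to general convex quadratics. It also shows that, at a constant learning rate, smoothness, strict convexity and coercivity together do not keep the loss bounded.

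The examples have $\alpha\lambda_{\max}(H)/\varepsilon>2/r$. They lie beyond the linear stability threshold, so they do not conflict with results that assume a learning rate small compared with $\varepsilon$. The objective depends on the hyperparameters. The construction takes several nested limits, and we have no useful bounds on the dimension, the condition number, the constant $C$ or the size of the open sets. We make no claim that such examples occur in the training of neural networks.

Two cases remain outside our results. Theorem 2 does not cover a vanishing learning rate with fixed $\varepsilon>0$, where the driving cycle eventually disappears. We also do not know whether Theorem 2(b) holds at $(\beta_1,\beta_2)=(0.9,0.999)$. For $\varepsilon=0$ the 2-cycle of [4] is unstable at these values, so a different clock would be needed.
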